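# Existence and Uniqueness of Generalized Estimating Equation Estimates with Divergent Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model selection for the generalized estimating equation (GEE) presupposes that each competing model has a well defined consistent estimate. We determine when this is true for logistic marginal regression with $n$ clusters and $p_n$ covariates. All competing models have exactly one consistent root when $p_n=O(\log^2 n)$, and they all have a $(p_n/n)^{1/2}$ consistent root when $p_n=o(n^{1/2}\log n)$. Both orders are sharp for every working correlation other than independence, even a correctly specified one. Beyond the first, exponentially many correct models have a second consistent root. Beyond the second, exponentially many have none. For a single prespecified model, a diagonal dominance condition on the covariates separates designs with one consistent root from designs which can have $\exp(p_n^{1-o(1)})$ of them. The additional roots can make an information criterion rank the true model last among the correct models. A Winsorized equation restores existence and local uniqueness whenever $p_n=o(n)$.

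*Key words and phrases:* divergent model size, generalized estimating equation, generalized information criterion, multiple roots, phase transition.

## 1. Introduction

Longitudinal studies now record many covariates, and a marginal regression analysis often involves fitting many subsets of them. The standard method of fitting is the generalized estimating equation of Liang and Zeger (1986). Its appeal is that the working correlation affects the efficiency of the estimate but not its consistency. For a fixed number of covariates this was made rigorous by Xie and Yang (2003) and Balan and Schiopu-Kratina (2005). Wang (2011) allowed the number of covariates $p_n$ to diverge, and showed for binary responses that a $(p_n/n)^{1/2}$ consistent root exists if $p_n^2/n\to0$.

Model selection requires all competing models to be fitted at once. Wu, Gao and Carroll (2023) initiated this study for the GEE. Under $p_n^5\log p_n/n\to0$, they showed that every competing model has a root within $(p_n^2\log p_n/n)^{1/2}$ of its target, and they built a generalized information criterion (GIC) on these roots. Their work leaves two questions. For how many covariates do all the competing estimates exist? And does consistency identify them, so that the criterion is well defined?

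Estimating equations are known to have multiple roots; see Heyde and Morton (1998) and Small, Wang and Yang (2000). Reeds (1985) showed that single observations create additional roots of the Cauchy likelihood equation. In regular problems of fixed dimension, however, such roots stay away from the true value and the consistent root is unique (Foutz, 1977). Results in divergent dimension give sufficient conditions for the same conclusion. Mei, Bai and Montanari (2018) treated smooth nonconvex losses, and Kuchibhotla (2018) gave bounds which are uniform over submodels. Gauss and Nagler (2026) treated general estimating equations under an envelope condition on the Jacobian, which allows $p_n\log p_n/n\to0$ in generalized linear models.

In this paper, we show that the GEE behaves differently, and we find the orders of $p_n$ at which its behavior changes. For the logit link and any working correlation other than independence, the results are as follows.

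| Number of covariates | Behavior over the model space |
|---|---|
| $p_n=O(\log^2n)$ | Every model has exactly one root in a fixed neighborhood of its target. |
| $\log^2n\ll p_n\ll n^{1/2}\log n$ | Every model has a $(p_n/n)^{1/2}$ consistent root. At least $e^{cp_n}$ correct models have a second consistent root. |
| $n^{1/2}\log n\ll p_n\ll n$ | At least $e^{cp_n}$ correct models have no root in a fixed neighborhood of the true value. |

The positive statements hold for general sub-Gaussian designs. The negative ones already hold when the irrelevant covariates are independent uniform variables. We also show that for some Gaussian designs a single prespecified model has nearly exponentially many consistent roots. To our knowledge, these are the first results showing that a correctly specified GEE with $p_n=o(n)$ can have several consistent roots, or none.

The cause is that in high dimension a small change of the coefficients can move the linear predictors of one cluster by a multiple of $\log n$. The contribution of that cluster then balances those of all the others. We reduce the GEE to one low dimensional equation for each such cluster, and determine whether that equation has solutions. The reduction uses three known devices: a contraction map (Yuan and Jennrich, 1998; Kuchibhotla, 2018), restricted isometry bounds (Candès and Tao, 2005), and leaving one observation out (El Karoui et al., 2013).

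Section 2 states the results and Section 3 gives two examples. Section 4 concludes, and all proofs are in the Appendix.

## 2. Roots of the Generalized Estimating Equation

### 2.1 Generalized Estimating Equations

Cluster $i$ has a response $Y_i\in\{0,1\}^m$ and an $m\times p$ design matrix $X_i$, where $p=p_n$. The marginal model is $\mathrm E(Y_i\mid X_i)=\mu(X_i\beta^*)$, with $\mu(t)=e^t/(1+e^t)$ applied to each coordinate. The variance function is $a(t)^2$, where $a(t)=1/\{2\cosh(t/2)\}$. Let $A(\eta)=\mathrm{diag}\{a(\eta_j)^2\}$. Let $R$ be a positive definite working correlation matrix and $\Gamma=R^{-1}$.

A model is a subset $s$ of $\{1,\dots,p\}$ of size $d_s$, and $X_{i,s}$ holds the corresponding columns. Its parameters are the vectors in $\mathbb R^p$ which vanish outside $s$. Its GEE is
$$
U_s(\beta)=\sum_{i=1}^nX_{i,s}^\top\psi(X_i\beta,Y_i)=0,\qquad \psi(\eta,y)=A(\eta)^{1/2}\,\Gamma A(\eta)^{-1/2}\{y-\mu(\eta)\}. \tag{2.1}
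$$
With $\sigma_j=2y_j-1$, we have
$$
\psi_j(\eta,y)=a(\eta_j)\sum_{l=1}^m\Gamma_{jl}\,\sigma_le^{-\sigma_l\eta_l/2},\qquad \tfrac12e^{-|t|/2}\le a(t)\le e^{-|t|/2}. \tag{2.2}
$$

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms on $\mathbb R^m$, and $\|\cdot\|$ for other Euclidean and operator norms. A dot denotes the derivative in $\eta$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. The notation $u_n\ll v_n$ means $u_n/v_n\to0$.

**Assumption 1.** *The pairs $(X_i,Y_i)$ are independent and identically distributed. The cluster size $m\ge2$ and the matrix $R$ are fixed, $p\to\infty$ and $p/n\to0$. For a constant $b$ and every unit vector $v$,*
$$
\|\beta^*\|\le b,\qquad \mathrm E\exp(|X_iv|^2/b)\le2,\qquad \mathrm E|X_iv|^2\ge1/b .
$$

Let $T$ be the true model, the support of $\beta^*$. Let $S_+$ be the set of all correct models $s\supseteq T$, for which we put $\beta_s^*=\beta^*$. The model space is $S=S_+\cup S_-$, where $S_-$ is any collection of underfitting models, possibly empty. Define $\Omega(\beta)=-\mathrm E\{X_i^\top\dot\psi(X_i\beta,Y_i)X_i\}$, and let the sensitivity matrix $\Omega_s$ be the $s\times s$ block of $\Omega(\beta_s^*)$.

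**Assumption 2.** *Each $s\in S_-$ has a pseudo true value $\beta_s^*$ with $\mathrm EU_s(\beta_s^*)=0$, $\|\Omega_s^{-1}\|\le b$, and $|X_i\beta_s^*|\le b$ almost surely.*

Assumption 2 concerns underfitting models only and corresponds to conditions of Wu, Gao and Carroll (2023). Let $\mathcal B_s(r)$ be the set of parameters of model $s$ within distance $r$ of $\beta_s^*$.

### 2.2 Existence under Various Competing Models

Throughout, let
$$
\tau=p/n,\qquad \Lambda=\log(n/p),\qquad L=p/n^{1/2}.
$$
Let $h$ be the odd function with $h(t)=t$ on $[0,\Lambda/2]$ and $h(t)=\Lambda/2+\tanh(t-\Lambda/2)$ for larger $t$. We Winsorize the linear predictors in the weights, but not in the residuals:
$$
\tilde\psi(\eta,y)=A\{h(\eta)\}^{1/2}\,\Gamma A\{h(\eta)\}^{-1/2}\{y-\mu(\eta)\}.
$$
Let $\tilde U_s$ be (2.1) with $\tilde\psi$ in place of $\psi$. It is an unbiased estimating function, and it involves no unknown constants.

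We call cluster $i$ *extreme* at $\beta$ if $|X_i\beta|_\infty>\Lambda/2$. Define
$$
G_s(\beta)=\beta+(n\Omega_s)^{-1}\tilde U_s(\beta),\qquad P_i=p^{-1}\Omega_s^{-1}X_{i,s}^\top,\qquad F=\tau(\psi-\tilde\psi).
$$
Then (2.1) is equivalent to
$$
\beta=G_s(\beta)+\sum_{i=1}^nP_iF(X_i\beta,Y_i), \tag{2.3}
$$
and only extreme clusters contribute to the sum. For a set $\mathcal I$ of clusters, $X_{\mathcal I}$ stacks the matrices $X_i$, and $P_{\mathcal I}$ places the matrices $P_i$ side by side.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold with probability tending to 1, uniformly over $s\in S$.*

*(a) For all nonempty $\mathcal I$, $\|X_{\mathcal I}\|^2\le C\{p+|\mathcal I|\log(en/|\mathcal I|)\}$. Also $\max_i|X_i\beta_s^*|\le C(\log n)^{1/2}$.*

*(b) For all $r\le1$, $G_s$ has Lipschitz constant at most $\varepsilon_r=Cr+o(1)$ on $\mathcal B_s(r)$. Also $\|\Omega_s^{-1}\|\le C$ and $\|G_s(\beta_s^*)-\beta_s^*\|\le C\tau^{1/2}$.*

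*(c) At each $\beta\in\mathcal B_s(1)$, at most $C_0p/\Lambda^2$ clusters are extreme, where $C_0$ is a constant.*

**Theorem 1.** *Under Assumptions 1 and 2, there are positive constants $r_0,c_1,c_2,C$ such that, with probability tending to 1, the following hold for all $s\in S$.*

*(a) The equation $\tilde U_s=0$ has exactly one root $\hat\beta_s$ in $\mathcal B_s(r_0)$, and $\|\hat\beta_s-\beta_s^*\|\le C(p/n)^{1/2}$.*

*(b) If $p\le c_1n^{1/2}\log n$, then no cluster is extreme at $\hat\beta_s$, and $\hat\beta_s$ is the unique root of the GEE (2.1) in $\mathcal B_s\{\min(r_0,\,c_2p^{-1/2}\log n)\}$.*

When $\hat\beta_s$ solves (2.1), we call it the *principal root*. For logistic models with sub-Gaussian covariates, part (b) extends the range in Theorem 1 of Wu, Gao and Carroll (2023) from about $n^{1/5}$ to $n^{1/2}\log n$. It also removes the factor $(p\log p)^{1/2}$ from their rate.

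If $R=I_m$, then $\tilde\psi=\psi$, and part (a) applies to the GEE itself for all $p=o(n)$. We will show that for every other $R$, neither the range nor the radius in part (b) can be improved in order.

### 2.3 The Equation of a Single Cluster

The lower bounds use designs in which the irrelevant covariates are pure noise.

**Assumption 3.** *We have $d_T\ll p$ and $p\gg\log^2n$. The columns $x_{iq}\in\mathbb R^m$ of $X_i$ with $q\notin T$ are independent of each other and of $(X_{i,T},Y_i)$. They have a fixed common distribution with mean zero, covariance matrix $H$, and a density bounded away from zero near the origin.*

Call a set of at most $(C_0+1)p/\Lambda^2$ clusters *small*. Under Assumption 3, Lemma 1 gives
$$
\|X_{\mathcal I}\|\le Cp^{1/2},\qquad\|P_{\mathcal I}\|\le Cp^{-1/2}\qquad\text{for all small }\mathcal I. \tag{2.4}
$$
The next lemma shows that extreme clusters hardly interact. It also shows that the model space is rich enough to prescribe how one cluster acts on itself.

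**Lemma 2.** *Under Assumptions 1 and 3, the following hold with probability tending to 1. The scalars $\theta,\theta_0,\theta_1,\theta_2$ are bounded away from zero and infinity, and the remainders are uniform in norm over small sets $\mathcal I$.*

*(a) For the full model, $X_{\mathcal I}P_{\mathcal I}=\mathrm{diag}(\theta H,\dots,\theta H)+o(1)$, with $\theta$ nonrandom.*

*(b) Fix a positive definite matrix $M$ and a vector $z\in\mathbb R^m$. Let $i_0$ be a cluster chosen using the responses only. There are at least $e^{cp}$ models $s\in S_+$ such that, whenever $i_0$ is the first member of $\mathcal I$,*
$$
\begin{aligned}
X_{\mathcal I}P_{\mathcal I}&=\mathrm{diag}(\theta_1M,\theta_0H,\dots,\theta_0H)+o(1),\\
X_{\mathcal I}\{G_s(\beta^*)-\beta^*\}&=(\theta_2Lz^\top,0,\dots,0)^\top+o(L).
\end{aligned}\tag{2.5}
$$

Multiplying (2.3) by $X_i$ now leads to an equation of the form $\eta=\xi+\theta MF(\eta,y)$ in $\mathbb R^m$. Here $\eta$ is the linear predictor of the cluster and $\xi$ is the part determined by the other clusters. Two properties govern its solutions.

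**Definition 1.** A positive definite matrix $M$ is *dominant* if $N=M^{-1}$ satisfies $N_{kk}>\sum_{j\ne k}|N_{kj}|$ for every $k$. The pair $(M,R)$ is *resonant* if there are an index $k$ and vectors $g$ and $v=Mg$ such that
$$
g_k=0,\quad v_k<-1,\qquad \operatorname{sign}g_j=\operatorname{sign}\Gamma_{jk}\ \text{ and }\ |v_j|=1\ \text{ for all }j\ne k,
$$
where $\operatorname{sign}0=0$.

**Lemma 3.** *(a) For every $R\ne I_m$ there is an $M$ such that $(M,R)$ is resonant.*

*(b) If $N=M^{-1}$ has $N_{kk}<\sum_{j\ne k}|N_{kj}|$ for some $k$, then $(M,R)$ is resonant for some correlation matrices $R$ arbitrarily close to $I_m$.*

**Lemma 4.** *Let $\theta$ range over a compact subset of $(0,\infty)$, and let $\Lambda$ be sufficiently large.*

*(a) Suppose $M$ is dominant, $|\eta|_\infty>\Lambda/2$ and $\xi=\eta-\theta MF(\eta,y)$. Then $|\xi|\ge c\Lambda$ and $|F(\eta,y)|\le C|\xi|$.*

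*(b) Suppose $(M,R)$ is resonant. There are $c_0\in(0,1/2)$ and maps $\Phi_y:\mathbb R^m\to\mathbb R^m$, with Lipschitz constant at most $C$ and $|\Phi_y|\le C\Lambda$, with the following property. If $|\xi|\le c_0\Lambda$, then $\eta=\xi+\theta M\Phi_y(\xi)$ satisfies $F(\eta,y)=\Phi_y(\xi)$ and $|\eta|_\infty>\Lambda$.*

*(c) Suppose $\sigma_1\sigma_2\Gamma_{12}<0$. There are a positive definite $M$ and a vector $z$, depending only on $y$, such that for all $\eta\in\mathbb R^m$ and all $t\ge C\Lambda$,*
$$
|\eta-tz-\theta MF(\eta,y)|\ge c\{t+|F(\eta,y)|\}.
$$

Under dominance a cluster cannot make itself extreme, whereas under resonance it can. In case (c) the equation has no solution, even approximately.

### 2.4 Multiple Roots and Absence of Roots

We now show that Theorem 1(b) is sharp.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, $R\ne I_m$, and $\log^2n\ll p\ll n^{1/2}\log n$. With probability tending to 1, for at least $e^{cp}$ models $s\in S_+$, the GEE has a second root $\check\beta_s$ with*
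$$
cp^{-1/2}\log n\le\|\check\beta_s-\hat\beta_s\|\le Cp^{-1/2}\log n .
$$

The second root is consistent because $p\gg\log^2n$. It lies inside the neighborhood used by Wu, Gao and Carroll (2023) once $p^3\gg n\log n$. Under their own growth condition, Theorem 1(b) shows that this neighborhood contains only one root.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, $R\ne I_m$, $H$ is dominant, and $\Pr(Y_i=y)\ge1/b$ for all $y\in\{0,1\}^m$. There are positive constants $r_1$ and $C_1$ with the following property. If $p\ge C_1n^{1/2}\log n$, then with probability tending to 1, for at least $e^{cp}$ models $s\in S_+$, the GEE has no root in $\mathcal B_s(r_1)$.*

In this range no choice of roots is uniformly consistent over the correct models. The failure is not caused by separation of the data. By Theorem 1(a), the same models all have consistent estimates under working independence.

### 2.5 A Prespecified Model and the Generalized Information Criterion

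The models in Theorems 2 and 3 depend on the data. We next consider the full model, and omit the subscript $s$.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold and $p\le n^{1-\nu}$ for some $\nu>0$. With probability tending to 1, $\hat\beta$ is a root of the GEE and the following hold.*

*(a) If $H$ is dominant, then $\hat\beta$ is the only root in $\mathcal B(r_2)$, for a constant $r_2>0$.*

*(b) Suppose $(H,R)$ is resonant, and let $K=K_n$ be integers with $1\le K\le cp/\log^2n$. Then the GEE has at least $\frac12\binom nK$ roots $\beta$ with*
$$
c(K/p)^{1/2}\log n\le\|\beta-\hat\beta\|\le C(K/p)^{1/2}\log n .
$$

By Lemma 3(b), and apart from the case of equality in Definition 1, dominance is therefore necessary and sufficient for the consistent root to be unique under every working correlation.

The roots in part (b) are consistent whenever $K\ll p/\log^2n$. If $p$ grows as a power of $n$, this gives $\exp(p^{1-o(1)})$ consistent roots. If $p\gg n^{1/2}\log n$, take $K$ of order $p^2/(n\log^2n)$. Then at least $\exp\{cp^2/(n\log n)\}$ roots attain the rate $(p/n)^{1/2}$, so even this rate does not identify the estimator.

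The choice of root matters for model selection. The criterion of Wu, Gao and Carroll (2023), evaluated at a root $\beta$ of model $s$, is
$$
\mathrm{GIC}(s,\beta)=2Q(\beta)+d_s^*\gamma_n,\qquad 2Q(\beta)=\sum_{i=1}^n\{Y_i-\mu(X_i\beta)\}^\top\hat V_i^{-1}\{Y_i-\mu(X_i\beta)\}.
$$
Here $\hat V_i=A(X_i\hat\beta)^{1/2}RA(X_i\hat\beta)^{1/2}$, $d_s^*=\mathrm{tr}[n^{-1}\mathrm{Cov}\{U_s(\beta_s^*)\}\Omega_s^{-1}]$, and $\gamma_n\ge0$ is the penalty.

**Corollary 1.** *Suppose Assumption 1 holds, the columns of $X_i$ are independent $N(0,H)$ vectors, and the distribution of $Y_i$ given $X_i$ depends only on $X_i\beta^*$. Suppose $(H,R)$ is resonant and $\log^2n\ll d_T<p\le n^{1/2-\nu}$ for some $\nu>0$. Let $\rho_n\to0$ satisfy $\rho_n\ge d_T^{-1/2}\log n$ and $p\gamma_n\ll n\rho_n^2$. With probability tending to 1, the true model has a root $\check\beta_T$ with $\|\check\beta_T-\beta^*\|\le C\rho_n$ and*
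$$
\mathrm{GIC}(T,\check\beta_T)>\max_{s\in S_+}\mathrm{GIC}(s,\hat\beta_s).
$$

Such a sequence $\rho_n$ exists for every penalty $\gamma_n\ll n/p$, including all the usual logarithmic ones. A selection consistency theorem for the GEE must therefore specify its roots more precisely than by requiring them to be consistent.

## 3. Examples

### 3.1 A Correctly Specified Working Correlation

Let the true model contain only a nonzero intercept. Let the responses have a fixed exchangeable distribution with positive correlation, under which every response pattern is possible. Take $R$ to be their true correlation matrix, and let all the other covariate values be independent and uniform on $[-1,1]$.

Then $H=I_m/3$ is dominant and Theorems 1–4 apply. For $p=\lfloor n^{2/3}\rfloor$, the full model has exactly one consistent root. Nevertheless, exponentially many of its correctly specified submodels have none.

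The same holds for Gaussian noise covariates with an AR(1) correlation over occasions, or an exchangeable correlation with parameter $\varrho\in[0,1)$. For AR(1), dominance follows from $1>|\varrho|$ and $1+\varrho^2>2|\varrho|$. In the exchangeable case it follows from $1+(m-2)\varrho>(m-1)\varrho$.

### 3.2 Covariates with a Subject Effect

Let the noise covariates be $x_{ijq}=\lambda_ju_{iq}+e_{ijq}$, with independent standard normal $u_{iq}$ and $e_{ijq}$. Take $\lambda_1=\dots=\lambda_{m-1}=1$ and $\lambda_m\ge0$, and let $R$ be exchangeable with any positive correlation. Then
$$
H=I_m+\lambda\lambda^\top,\qquad H^{-1}=I_m-\lambda\lambda^\top/(1+|\lambda|^2).
$$
The first $m-1$ rows always satisfy the inequality in Definition 1. The last satisfies it exactly when $\lambda_m<m/(m-1)$. If $\lambda_m>m/(m-1)$, then $g=-(1,\dots,1,0)^\top/m$ shows that $(H,R)$ is resonant.

For example, let $m=10$ and $p=\lfloor n^{1/4}\rfloor$. Asymptotically, the full model has one consistent root when $\lambda_m=1.1$, and at least $\exp(n^{1/4-o(1)})$ when $\lambda_m=1.2$.

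## 4. Conclusion

With divergent model size, the working correlation affects the existence and uniqueness of the GEE estimate as well as its efficiency. For logistic marginal models, uniqueness of the consistent root over the model space holds up to order $\log^2n$, and existence holds up to order $n^{1/2}\log n$. Winsorizing the weights removes both restrictions, and it leaves the principal roots unchanged in the range of Theorem 1(b).

Our results concern the logit link, a fixed cluster size and a fixed working correlation. They give the orders of the thresholds but not their constants. They do not say which root a particular algorithm finds, or how often a particular search visits a model without a consistent root. These questions, and the extension to other links and to estimated working correlations, are left for future research.

## APPENDIX

Inequalities involving the data are asserted on events whose probability tends to 1. We use two standard facts (Vershynin, 2018, Sections 2.8, 4.2 and 4.4).

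- *Bernstein's inequality.* An average of $N$ independent centered variables with sub-exponential norms at most $D$ exceeds $CD\{(t/N)^{1/2}+t/N\}$ in absolute value with probability at most $2e^{-t}$.
- *Nets.* The unit ball and sphere of $\mathbb R^d$ have $\delta$-nets with at most $(1+2/\delta)^d$ points. The norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the spheres.

The first two derivatives of $\log a$ and of $h$ are bounded. Hence
$$
\begin{gathered}
\psi,\ \tilde\psi\text{ and their first two derivatives are bounded by }Ce^{|\eta|_\infty/2},\\
\tilde\psi\text{ and its first two derivatives are also bounded by }C\tau^{-1/4}.
\end{gathered}\tag{A.1}
$$

**Proof of Lemma 1.** (a) For a unit vector $v$ and $|\mathcal I|=k$, Markov's inequality gives $\Pr(\|X_{\mathcal I}v\|^2>bt)\le2^ke^{-t}$. Take $t=C\{p+k\log(en/k)\}$. Sum over a net of vectors $v$, over the at most $(en/k)^k$ sets, and over $k$. This proves the first bound. The second follows from a union bound over $i$ and from Assumption 2.

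(b) The assumptions imply that all the sets $\mathcal B_s(1)$ lie in a ball $\mathcal B$ of constant radius. By (A.1) and Hölder's inequality, $\Omega(\cdot)$ is bounded and has Lipschitz constant at most $C$ on $\mathcal B$. Replacing $\psi$ by $\tilde\psi$ in its definition changes it by at most $C\Pr(|X_i\beta|_\infty>\Lambda/2)^{1/2}=o(1)$.

At the true value, $\Omega(\beta^*)=\mathrm E(X_i^\top A^{1/2}\Gamma A^{1/2}X_i)$ with $A=A(X_i\beta^*)$. For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$
v^\top\Omega(\beta^*)v\ge c\,\mathrm E\big(e^{-|X_i\beta^*|}|X_iv|^2\big)\ge\frac{c\,(\mathrm E|X_iv|^2)^2}{\mathrm E\big(e^{|X_i\beta^*|}|X_iv|^2\big)}\ge c. \tag{A.2}
$$
Thus $\|\Omega_s^{-1}\|\le C$ for all $s\in S$.

Let $J(\beta)=-n^{-1}\sum_iX_i^\top\dot{\tilde\psi}(X_i\beta,Y_i)X_i$. For unit vectors $u$ and $v$, $u^\top J(\beta)v$ is an average of variables with sub-exponential norm at most $C\tau^{-1/4}$. A $\tau$-net of $\mathcal B$ has at most $e^{Cp\Lambda}$ points. By Bernstein's inequality, $\|J-\mathrm EJ\|\le C\tau^{-1/4}(\tau\Lambda)^{1/2}=o(1)$ on this net.

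Now let $\|\beta-\beta'\|\le\tau$ and $\mathcal I=\{i:|X_i(\beta-\beta')|>\tau^{1/2}\}$. By (a), the whole design matrix has squared norm at most $Cn$. Hence $|\mathcal I|\le Cp$, and then $\|X_{\mathcal I}\|^2\le Cp\Lambda$. Use the second derivative bound in (A.1) outside $\mathcal I$ and the first derivative bound on $\mathcal I$. This gives
$$
\|J(\beta)-J(\beta')\|\le C\tau^{-1/4}(\tau^{1/2}+\tau\Lambda)=o(1).
$$
Therefore $\sup_{\mathcal B}\|J-\Omega\|=o(1)$. The Jacobian of $G_s$ is $\Omega_s^{-1}\{\Omega(\beta_s^*)-J(\beta)\}_{ss}$, and the Lipschitz bound follows.

The summands of the full vector $\tilde U(\beta^*)$ are centered. Their covariance matrix has norm at most $C$, and their norms have fourth moment at most $Cp^2$. So $\|\tilde U(\beta^*)\|^2$ has mean at most $Cnp$ and variance at most $C(np^2+n^2p)$. By Chebyshev's inequality, $\|\tilde U_s(\beta^*)\|\le\|\tilde U(\beta^*)\|\le C(np)^{1/2}$ for all $s\in S_+$.

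For $s\in S_-$ and large $n$, $\tilde U_s(\beta_s^*)=U_s(\beta_s^*)$. The projections of its summands on unit vectors are centered and have bounded sub-exponential norms. Bernstein's inequality, with a union bound over a net and over at most $2^p$ models, gives the same bound.

(c) If $k\ge1$ clusters are extreme, then (a) gives $k\Lambda^2/4\le C\{p+k\log(en/k)\}$. If $k>p/\Lambda^2$, then $\log(en/k)\le1+\Lambda+2\log\Lambda=o(\Lambda^2)$. In either case $k\le C_0p/\Lambda^2$. □

**Proof of Theorem 1.** Choose $r_0$ so that $\varepsilon_{r_0}\le1/2$ for large $n$. By Lemma 1(b), $G_s$ is a contraction of $\mathcal B_s(r_0)$ into itself. Its unique fixed point satisfies $\|\hat\beta_s-\beta_s^*\|\le2\|G_s(\beta_s^*)-\beta_s^*\|$. This proves (a).

In (b) we have $\Lambda\ge(\log n)/3$. For $\beta$ in the stated ball, Lemma 1(a) gives
$$
\max_i|X_i\beta|\le C(\log n)^{1/2}+C\{p^{1/2}+(\log n)^{1/2}\}\|\beta-\beta_s^*\|\le\{Cc_2+o(1)\}\log n .
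$$
For small $c_2$ no cluster is extreme, so $U_s=\tilde U_s$ on this ball. For small $c_1$ the ball contains $\hat\beta_s$. □

**Proof of Lemma 2.** By Assumption 3, $\Omega_s=\mathrm{diag}(\Omega_T,\omega I)$ for $s\in S_+$, where $\omega=\mathrm E\,\mathrm{tr}(A^{1/2}\Gamma A^{1/2}H)\in[c,C]$. There are at most $e^{Cp/\Lambda}$ small sets. The proof of Lemma 1(a) gives $\|X_{\mathcal I,T}\|^2\le C(d_T+p/\Lambda)=o(p)$ for all of them. So the columns in $T$ contribute only to the remainders in (2.5). We prove (b) by selecting noise columns at random.

Condition on all the responses and all the columns in $T$. Put
$$
\tilde\psi_i=\tilde\psi(X_i\beta^*,Y_i),\qquad Z_q=n^{-1/2}\sum_{i\ne i_0}x_{iq}^\top\tilde\psi_i\quad(q\notin T).
$$
Unconditionally, $\mathrm E|\tilde\psi_i|^2\ge c$ and $\mathrm E|\tilde\psi_i|^4\le C$. Chebyshev's inequality and (A.1) give $n^{-1}\sum_{i\ne i_0}|\tilde\psi_i|^2\in[c,C]$. So, conditionally, $Z_q$ is centered, has bounded sub-Gaussian norm and variance at least $c$, and is independent of $x_{i_0q}$. The Paley–Zygmund inequality then gives $\mathrm E(Z_q\tanh Z_q)\in[c,C]$.

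Let $\varphi$ be the density of a noise column. Choose an ellipsoid $\mathcal E=\{x:x^\top M^{-1}x\le\delta\}$ on which $\varphi\ge\varphi_0>0$ and $|z^\top M^{-1}x|\le1$. Define
$$
\pi(x,Z)=\frac{\varphi_0}{4\varphi(x)}\,(1+z^\top M^{-1}x\tanh Z)\quad\text{for }x\in\mathcal E,
$$
and $\pi=0$ otherwise. Then $0\le\pi\le1/2$, and $\pi$ is Lipschitz in $Z$ with constant at most 1. Odd moments over $\mathcal E$ vanish, and $\int_{\mathcal E}xx^\top dx$ is a multiple of $M$. Hence, for a noise column $x$ independent of $Z$,
$$
\mathrm E\pi=c',\qquad\mathrm E(\pi xx^\top)=c''M,\qquad\mathrm E(\pi xZ)=c''\,\mathrm E(Z\tanh Z)\,z, \tag{A.3}
$$
with fixed positive $c'$ and $c''$.

Include column $q$ in $s$ with probability $\pi_q=\pi(x_{i_0q},Z_q)$, independently given the data. Let $\chi_q$ be the inclusion indicator. Let $V_q$ stack $Z_q$ and the vectors $x_{iq}$, $i\in\mathcal I$. The pairs $(\chi_q,V_q)$ are conditionally independent and identically distributed, and $V_q$ has bounded sub-Gaussian norm. Bernstein's inequality and a union bound over nets and small sets give
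$$
\Big\|p^{-1}\sum_{q\notin T}\chi_qV_qV_q^\top-\mathrm E(\pi_qV_qV_q^\top)\Big\|=o(1). \tag{A.4}
$$

Let $Z_q'$ be $Z_q$ with the terms $i\in\mathcal I$ removed. By (A.1), $\mathrm E(Z_q-Z_q')^2\le C|\mathcal I|\tau^{-1/2}/n=o(1)$. By the Cauchy–Schwarz inequality, replacing $Z_q$ by $Z_q'$ in both $\pi_q$ and $V_q$ changes the expectation in (A.4) by $o(1)$ in norm. After this replacement, the vectors $x_{iq}$ with $i\in\mathcal I\setminus\{i_0\}$ are centered and independent of $(x_{i_0q},Z_q')$. Their diagonal blocks are therefore $c'H$, and their off-diagonal blocks vanish. The blocks involving $x_{i_0q}$ are given by (A.3).

Let $x_{\mathcal Iq}$ be column $q$ of $X_{\mathcal I}$. The noise columns contribute
$$
(p\omega)^{-1}\sum_q\chi_qx_{\mathcal Iq}x_{\mathcal Iq}^\top\qquad\text{and}\qquad L(p\omega)^{-1}\sum_q\chi_qx_{\mathcal Iq}Z_q+O(\tau^{3/4})
$$
to the two left sides of (2.5). The last term comes from cluster $i_0$ and is $o(L)$. Thus the random model satisfies (2.5) with probability tending to 1.

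It remains to count. With probability tending to 1, the conditional probability of (2.5) given the data is at least $1/2$, and $\sum_q\pi_q\ge cp$. Since $\pi_q\le1/2$, each particular model has conditional probability at most $\prod_q(1-\pi_q)\le e^{-cp}$. This proves (b).

Part (a) follows from the same concentration bound with $\chi_q=1$ and $\theta=1/\omega$. □

**Proof of Lemma 3.** (a) Choose a column $k$ of $\Gamma$ with a nonzero off-diagonal entry. Put $g_k=0$ and $v_k=-2$. For $j\ne k$, put $g_j=\Gamma_{jk}$ and choose $v_j=\pm1$ with $v_jg_j\ge0$. Then $g^\top v>0$. The matrix $M=vv^\top/(g^\top v)+I_m-gg^\top/|g|^2$ is positive definite and satisfies $Mg=v$.

(b) For $j\ne k$, choose $v_j=\pm1$ with $v_jN_{kj}\ge0$. Put $v_k=-\sum_{j\ne k}|N_{kj}|/N_{kk}<-1$. Then $g=Nv$ has $g_k=0$. With $e_k$ the $k$th unit vector and $t>0$ small, take $R$ to be the correlation matrix of $\{I_m+t(ge_k^\top+e_kg^\top)\}^{-1}$. □

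**Proof of Lemma 4.** By (A.1), $\tau\tilde\psi$ and its derivative are $O(\tau^{3/4})=o(1)$.

(a) Choose $k$ with $|\eta_k|=|\eta|_\infty$. By (2.2), $|\psi_k|\le C$, so $F_k=o(1)$. Dominance gives
$$
c|\eta|_\infty\le|(M^{-1}\eta)_k|=|(M^{-1}\xi)_k+\theta F_k|\le C|\xi|+o(1).
$$
Hence $|\xi|\ge c|\eta|\ge c\Lambda$. The bound on $F=(\theta M)^{-1}(\eta-\xi)$ follows.

(b) Absorb $\theta$ into $M$ and $1/\theta$ into $g$. Since $F(-\eta,1-y)=-F(\eta,y)$, we may assume $y_k=1$. Put
$$
\kappa=-v_k>1,\qquad f^0=\frac{2\Lambda}{\kappa-1}\,g,\qquad\eta^0=Mf^0=\frac{2\Lambda}{\kappa-1}\,v,\qquad\mathcal J=\{j:g_j\ne0\}.
$$
Then $-\eta_k^0-v_j\eta_j^0=2\Lambda$ for $j\ne k$. Consider pairs $(f,\eta)$ with $|f-f^0|\le\delta\Lambda$ and $|\eta-\eta^0|\le\delta\Lambda$, for a small constant $\delta$.

If $j\notin\mathcal J$, then either $j=k$ or $\Gamma_{jk}=0$. By (2.2), $\psi_j$ and its gradient are $O(e^{\delta\Lambda})$. So $\mathcal R_j=F_j$ and its gradient are $o(1)$.

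If $j\in\mathcal J$, the term $l=k$ dominates (2.2), and
$$
\psi_j=\Gamma_{jk}\exp\{-(\eta_k+v_j\eta_j)/2\}\{1+e_j(\eta)\},
$$
where $e_j$ and its gradient are $o(1)$. By resonance, $f_j/\Gamma_{jk}$ is positive and of order $\Lambda$. Taking logarithms shows that $f_j=F_j(\eta,y)$ is equivalent to
$$
-(\eta-\eta^0)_k-v_j(\eta-\eta^0)_j=\mathcal R_j,\qquad\mathcal R_j=2\log\frac{f_j+\tau\tilde\psi_j}{\Gamma_{jk}(1+e_j)} .
$$
Here $\mathcal R_j=O(\log\Lambda)$, and its gradient in $(f,\eta)$ is $o(1)$.

Substitute $f=f^0+d$ and $\eta=\xi+Mf$. The system $f=F(\eta,y)$ becomes $\mathcal Ld=\mathcal K\xi+\mathcal R$, where $\mathcal K$ is a fixed matrix and
$$
(\mathcal Ld)_j=-(Md)_k-v_j(Md)_j\quad(j\in\mathcal J),\qquad(\mathcal Ld)_j=d_j\quad(j\notin\mathcal J).
$$
The matrix $\mathcal L$ is invertible. Indeed, suppose $\mathcal Ld=0$ and put $x=(Md)_k$. Then $d$ is supported on $\mathcal J$, and $M_{\mathcal{JJ}}d_{\mathcal J}=-xv_{\mathcal J}=-xM_{\mathcal{JJ}}g_{\mathcal J}$. So $d=-xg$, which gives $x=\kappa x$. Hence $x=0$ and $d=0$.

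Choose $\delta'$ small relative to $\delta$, and then $c_0$ small relative to $\delta'$. For $|\xi|\le c_0\Lambda$, the map $d\mapsto\mathcal L^{-1}(\mathcal K\xi+\mathcal R)$ is a contraction of the ball $|d|\le\delta'\Lambda$. Its fixed point $d(\xi)$ has Lipschitz constant at most $C$, and the corresponding $\eta$ has $|\eta_k|\ge(2-\delta)\Lambda>\Lambda$. Put $\Phi_y(\xi)=f^0+d(\xi)$. Extend it to $\mathbb R^m$ by first projecting $\xi$ onto the ball of radius $c_0\Lambda$.

(c) Use the signed coordinates $u_j=\sigma_j\eta_j$ and $f_j=\theta\sigma_jF_j$. In these coordinates take
$$
M=\mathrm{diag}\left\{\begin{pmatrix}1&2\\2&5\end{pmatrix},I_{m-2}\right\},\qquad z=(0,-1,1,\dots,1)^\top .
$$
Suppose the assertion fails. Then there is a sequence along which $\Lambda\to\infty$, $t/\Lambda\to\infty$ and $u=tz+Mf+o(\ell)$, where $\ell=t+|f|$. Pass to a subsequence on which $(u,f,t)/\ell\to(\bar u,\bar f,\bar t)$ and one index $k$ minimizes $u_j$. Then $\bar t+|\bar f|=1$ and
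$$
\bar u_1=\bar f_1+2\bar f_2,\qquad\bar u_2=-\bar t+2\bar f_1+5\bar f_2,\qquad\bar u_j=\bar t+\bar f_j\quad(j\ge3).
$$
Put $w=-\bar u_k$. By (2.2), $|f_j|\le C\tau\exp\{(-u_k-|u_j|)/2\}+o(1)$. Therefore
$$
\bar f_j\ne0\quad\Longrightarrow\quad-u_k-|u_j|\to\infty\ \text{ and }\ |\bar u_j|\le w. \tag{A.5}
$$
In particular $\bar f_k=0$. Also $w\ge0$, by (A.5) if $\bar f\ne0$, and because $\bar u=z$ otherwise.

We cannot have $w=\bar t=0$. In that case (A.5) would give $\bar f^\top M\bar f=\bar f^\top\bar u=0$, contrary to $\bar t+|\bar f|=1$. We now exclude each value of $k$.

*Case $k\ge3$.* Here $-w=\bar t$, so $w=\bar t=0$.

*Case $k=1$.* Here $\bar f_2=-w/2$. Then $-w\le\bar u_2=-\bar t-5w/2$, so again $w=\bar t=0$.

*Case $k=2$.* Here $\bar u_1=\bar f_1$ and $w=\bar t-2\bar f_1$. If $w=0$, then (A.5) forces $\bar f_1=0$ and so $\bar t=0$. Hence $w>0$.

For each $j\ne2$ we have $u_j-u_2\to\infty$. This follows from (A.5) if $\bar f_j\ne0$, and from $\bar u_j\ge0>-w$ otherwise. Thus (2.2) gives
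$$
f_1=\theta\tau\,a(u_1)e^{-u_2/2}\{\sigma_1\sigma_2\Gamma_{12}+o(1)\}+o(1).
$$
The sign assumption yields $\bar f_1\le0$, so $w-|\bar u_1|=\bar t+|\bar f_1|\ge w/2$. The last display then gives $|f_1|\ge c\exp(w\ell/5-\Lambda)-o(1)$. Since $\ell/\Lambda\to\infty$, this contradicts $|f_1|\le\ell$. □

**Construction of additional roots.** This construction is used for Theorems 2 and 4. Let $s\in S_+$, let $r$ be a small constant, and let $\mathcal I$ be a set of $K\le cr^2p/\Lambda^2$ clusters. Suppose $(M,R)$ is resonant and
$$
D=X_{\mathcal I}P_{\mathcal I}-\mathrm{diag}(\theta M,\dots,\theta M)=o(1).
$$
For $\alpha\in\mathcal B_s(r/2)$ and $f=(f_i)_{i\in\mathcal I}$ with $|f_i|\le C\Lambda$, define
$$
\mathcal T(\alpha,f)=\big(G_s(\alpha+P_{\mathcal I}f),\ \Phi(X_{\mathcal I}\alpha+Df)\big),
$$
where $\Phi$ applies $\Phi_{Y_i}$ to block $i$. By (2.4), $\|P_{\mathcal I}f\|\le r/2$. Lemmas 1(b) and 4(b) then show that $\mathcal T$ maps its domain into itself.

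Use the norm $C_*p^{1/2}\|\alpha\|+\|f\|$. An increment $(\Delta\alpha,\Delta f)$ changes $\mathcal T$ by at most
$$
C_*\varepsilon_r\big(p^{1/2}\|\Delta\alpha\|+C\|\Delta f\|\big)+Cp^{1/2}\|\Delta\alpha\|+o(1)\|\Delta f\| .
$$
Take $C_*=4C$ and then $r$ small. This makes $\mathcal T$ a contraction with constant $1/2$.

Let $(\alpha,f)$ be its fixed point and $\beta=\alpha+P_{\mathcal I}f$. Set $f_i=0$ for $i\notin\mathcal I$, and set $\xi_i=X_i\beta-\theta Mf_i$ for all $i$. Then $\beta=G_s(\beta)+P_{\mathcal I}f$, and $f_i=\Phi_{Y_i}(\xi_i)$ for $i\in\mathcal I$. Subtracting $\hat\beta_s=G_s(\hat\beta_s)$ gives
$$
\|\beta-\hat\beta_s\|\le2\|P_{\mathcal I}f\|\le C\Lambda(K/p)^{1/2}. \tag{A.6}
$$
Suppose now that
$$
\max_{1\le i\le n}|\xi_i|\le c_0\Lambda. \tag{A.7}
$$
Then no cluster outside $\mathcal I$ is extreme, and Lemma 4(b) gives $f_i=F(X_i\beta,Y_i)$ for every $i$. By (2.3), $\beta$ is a root of the GEE, and its set of extreme clusters is exactly $\mathcal I$.

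If no cluster is extreme at $\hat\beta_s$, then $|X_i(\beta-\hat\beta_s)|\ge\Lambda/2$ for $i\in\mathcal I$. By (2.4),
$$
\|\beta-\hat\beta_s\|\ge c\Lambda(K/p)^{1/2}. \tag{A.8}
$$

**Proof of Theorem 2.** Here $\Lambda$ has order $\log n$, and $L=o(\Lambda)$. Take $M$ from Lemma 3(a). Let $s$ be any model given by Lemma 2(b) with $z=0$ and $i_0=1$, and apply the construction with $\mathcal I=\{1\}$.

By (A.6) and Theorem 1, $\|\beta-\beta^*\|\le C\Lambda p^{-1/2}\to0$. Since $\alpha=G_s(\beta)$, Lemma 1(b) at this radius gives $p^{1/2}\|\alpha-\beta^*\|\le CL+o(\Lambda)=o(\Lambda)$. Applying (2.5) to the sets $\{1,i\}$ gives $\xi_i=X_i\alpha+o(\Lambda)=o(\Lambda)$, uniformly in $i$.

Thus (A.7) holds. The theorem follows from (A.6), (A.8) and Theorem 1(b). □

**Proof of Theorem 3.** Relabel the occasions so that $\Gamma_{12}\ne0$, and fix $y$ with $\sigma_1\sigma_2\Gamma_{12}<0$. Let $i_0$ be the first cluster with response $y$, which exists with probability tending to 1. Take $M$ and $z$ from Lemma 4(c), and let $s$ be any model given by Lemma 2(b).

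Suppose $\beta\in\mathcal B_s(r)$ is a root. Let $\mathcal I$ consist of $i_0$ and the clusters which are extreme at $\beta$. This set is small by Lemma 1(c). Put $f_i=F(X_i\beta,Y_i)$. By (2.3),
$$
\beta-\beta^*=\{G_s(\beta)-G_s(\beta^*)\}+\{G_s(\beta^*)-\beta^*\}+P_{\mathcal I}f .
$$
For small $r$, Lemma 1(b) and (2.4) give $p^{1/2}\|\beta-\beta^*\|\le C(L+\|f\|)$. Multiplying the last display by $X_{\mathcal I}$ and using (2.5), we obtain
$$
\begin{aligned}
X_{i_0}\beta&=X_{i_0}\beta^*+\theta_2Lz+\theta_1Mf_{i_0}+\zeta_{i_0},\\
X_i\beta&=X_i\beta^*+\theta_0Hf_i+\zeta_i\qquad(i\in\mathcal I,\ i\ne i_0),
\end{aligned}
$$
where $\|\zeta\|\le\{Cr+o(1)\}(L+\|f\|)$.

We first bound the effect of the clusters other than $i_0$. Lemma 4(a) applies to each of them with $\xi_i=X_i\beta^*+\zeta_i$. It gives $|\xi_i|\ge c\Lambda$ and $|f_i|\le C|\xi_i|$. If $|X_i\beta^*|\le c\Lambda/2$, then $|\xi_i|\le2|\zeta_i|$. Hence
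$$
|f_i|\le C|\zeta_i|+C|X_i\beta^*|\,1(|X_i\beta^*|>c\Lambda/2).
$$
The sum of the squares of the last terms over all $n$ clusters has mean at most $Cne^{-c\Lambda^2}$. This is $o(L^2)$, because $L^2=ne^{-2\Lambda}$. Writing $f'$ for $f$ without block $i_0$, we get $\|f'\|\le C\|\zeta\|+o(L)$. For small $r$ it follows that $\|f'\|\le L+|f_{i_0}|$.

Since $L\ge C_1\log n$, we also have $|X_{i_0}\beta^*|=o(L)$. Therefore $\eta=X_{i_0}\beta$ satisfies
$$
|\eta-\theta_2Lz-\theta_1MF(\eta,y)|\le\{Cr+o(1)\}\{L+|F(\eta,y)|\}.
$$
Choose $C_1$ so large that Lemma 4(c) applies with $t=\theta_2L$. For a sufficiently small $r=r_1$, the display contradicts that lemma. □

**Proof of Theorem 4.** Here $\nu\log n\le\Lambda\le\log n$. By Lemma 2(a), the construction applies to the full model with $M=H$ and a nonrandom set $\mathcal I$. We allow $\mathcal I$ to be empty, in which case resonance is not needed and $\beta=\hat\beta$. We verify (A.7) by leaving one cluster out.

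For each $i$, define $\mathcal T^{(i)}$ by replacing $\mathcal I$ with $\mathcal I\setminus\{i\}$ and $G$ with
$$
G^{(i)}(\beta)=G(\beta)-\tau P_i\tilde\psi(X_i\beta,Y_i).
$$
This map does not involve cluster $i$. By (A.1) and (2.4), $G^{(i)}-G$ is bounded by $C\tau^{3/4}p^{-1/2}$ and has Lipschitz constant at most $C\tau^{3/4}$. So, with probability tending to 1, every $\mathcal T^{(i)}$ is a contraction of its domain with constant $1/2$.

Let $\beta^{(i)}$ be the parameter obtained from the fixed point of $\mathcal T^{(i)}$. If $\mathcal T^{(i)}$ is not such a contraction, or if that parameter is outside $\mathcal B(1)$, put $\beta^{(i)}=\beta^*$ instead. Then $\beta^{(i)}$ is bounded and independent of $X_i$. A union bound gives
$$
\max_i|X_i\beta^{(i)}|\le C(\log n)^{1/2}=o(\Lambda).
$$

Apply $\mathcal T^{(i)}$ to the fixed point of $\mathcal T$ with block $f_i$ deleted. The first component moves by at most $Cp^{-1/2}(\varepsilon_r|f_i|+\tau^{3/4})$. The second moves by at most $C\|D\|\,|f_i|=o(\Lambda)$. The distance from this point to the fixed point of $\mathcal T^{(i)}$ is at most twice its displacement, so
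$$
p^{1/2}\|\beta-P_if_i-\beta^{(i)}\|\le C\varepsilon_r|f_i|+o(\Lambda).
$$
Since $\xi_i=X_i(\beta-P_if_i)+(X_iP_i-\theta H)f_i$, we conclude that
$$
|\xi_i|\le C\varepsilon_r|f_i|+o(\Lambda)\qquad\text{for all }i. \tag{A.9}
$$
For empty $\mathcal I$, this says $\max_i|X_i\hat\beta|=o(\Lambda)$. So no cluster is extreme at $\hat\beta$, and $\hat\beta$ solves the GEE.

*Proof of (b).* Since $|f_i|\le C\Lambda$, (A.9) implies (A.7) for small $r$. Thus each set of $K$ clusters is, with probability tending to 1, the extreme set of a root satisfying (A.6) and (A.8). By exchangeability, this probability is the same for all such sets. By Markov's inequality, at least half of them succeed, with probability tending to 1. Different sets give different roots.

*Proof of (a).* Let $\beta\in\mathcal B(r)$ be any root. Let $\mathcal I$ be its extreme set, which is small, and put $f_i=F(X_i\beta,Y_i)$. Then $\beta-\hat\beta=G(\beta)-G(\hat\beta)+P_{\mathcal I}f$, so $p^{1/2}\|\beta-\hat\beta\|\le C\|f\|$. By Lemma 2(a),
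$$
X_i\beta=X_i\hat\beta+\theta Hf_i+\zeta_i\quad(i\in\mathcal I),\qquad\|\zeta\|\le\{Cr+o(1)\}\|f\| .
$$
Since $X_i\hat\beta=o(\Lambda)$, Lemma 4(a) gives $|f_i|\le C|\zeta_i|$. For a sufficiently small $r=r_2$, this forces $f=0$, and hence $\beta=\hat\beta$. □

**Proof of Corollary 1.** Rotate the columns in $T$ so that $\beta^*$ has one nonzero coordinate. The roots rotate in the same way, and model $T$, regarded as a full model, then satisfies Assumptions 1 and 3. Apply Theorem 4(b) with $K=\lceil\rho_n^2d_T/\log^2n\rceil$. Since $(p/n)^{1/2}\le n^{-\nu}\rho_n$, we obtain a root with $c\rho_n\le\|\check\beta_T-\beta^*\|\le C\rho_n$.

Put $\Delta_i=\mu(X_i\beta)-\mu(X_i\beta^*)$ and $\epsilon_i=Y_i-\mu(X_i\beta^*)$. Then
$$
2Q(\beta)-2Q(\beta^*)=\sum_i\Delta_i^\top\hat V_i^{-1}\Delta_i-2\sum_i\epsilon_i^\top\hat V_i^{-1}\Delta_i .
$$
Let $V_i$ be $\hat V_i$ with $\beta^*$ in place of $\hat\beta$. By Lemma 1(a) and Theorem 1, $\max_i|X_i\beta^*|\le C(\log n)^{1/2}$ and $\max_i|X_i(\hat\beta-\beta^*)|\le CL\to0$. So the eigenvalues of $\hat V_i^{-1}$ lie between $c$ and $n^{o(1)}$, and
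$$
\|\hat V_i^{-1}-V_i^{-1}\|\le n^{o(1)}|X_i(\hat\beta-\beta^*)| .
$$
Let $\rho\le1$. By the Cauchy–Schwarz inequality, replacing $\hat V_i$ by $V_i$ in the second sum changes it by at most $n^{o(1)}\rho(np)^{1/2}$ on $\mathcal B(\rho)$.

We use the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) in the following form. If the pairs $(x_i,\phi_i)$ are independent, $\phi_i(0)=0$, and $\phi_i$ has Lipschitz constant $D_i$, then
$$
\mathrm E\sup_{\|\delta\|\le\rho}\Big|\sum_i\{\phi_i(x_i^\top\delta)-\mathrm E\phi_i(x_i^\top\delta)\}\Big|\le4\rho\Big(\sum_i\mathrm ED_i^2\|x_i\|^2\Big)^{1/2}.
$$
Apply this to each of the $m$ coordinates. It shows that $\sum_i\epsilon_i^\top V_i^{-1}\Delta_i$ and $\sum_i(|\Delta_i|^2-\mathrm E|\Delta_i|^2)$ are $O_p\{\rho(np)^{1/2}\}$ uniformly on $\mathcal B(\rho)$. The argument for (A.2) gives $\mathrm E|\Delta_i|^2\ge c\|\beta-\beta^*\|^2$, and Lemma 1(a) gives $\sum_i|\Delta_i|^2\le Cn\rho^2$.

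Taking $\rho=C\rho_n$ and then $\rho=C(p/n)^{1/2}$, we obtain
$$
Q(\check\beta_T)-Q(\beta^*)\ge cn\rho_n^2,\qquad\max_{s\in S_+}|Q(\hat\beta_s)-Q(\beta^*)|\le n^{o(1)}p=o(n\rho_n^2).
$$
Finally $0\le d_s^*\le Cp$ for $s\in S_+$, so all the penalties are $o(n\rho_n^2)$. □
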